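# Minimax risk over randomly rotated $l_p$-balls for $l_q$-error

Claude

*Autonomous unpublished manuscript*

**Summary.** A mean vector lying in an $n$-dimensional $l_p$ ball is to be estimated from $N_n(\theta,\sigma^2I)$ data. The error is measured in the $l_q$ norm of a *second* orthonormal basis, chosen at random. At small signal-to-noise ratios we find the exponent of the minimax risk for all $(p,q)$. We find its exact constant when $(p\vee1)(q\vee2)<4$, and when $p>1$, $q>2$. In the latter range the classical boundary $p=q$ gives way to the hyperbola $pq=4$. Below it, the risk is that of Gaussian errors spread over all co-ordinates. Above it, the constant solves an extremal problem for martingales, and unless $p=2$ no rule acting co-ordinatewise in either basis is asymptotically minimax.

*Mathematics Subject Classification:* 62C20, 60B20, 60G42

## 1 Introduction

Let $y\sim N_n(\theta,\sigma^2I)$, where $\theta$ belongs to $\Theta=\{\theta:\|\theta\|_p\le r\}$ and $0<p\le\infty$. Donoho and Johnstone (1994) evaluated the minimax risk for $l_q$ loss, $1\le q<\infty$, by reduction to a one-dimensional problem. The reduction is possible because the constraint and the loss are sums over the same co-ordinates.

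Prior knowledge may, however, concern one representation of a signal while accuracy is judged in another. How much of the theory depends on the two bases being the same? For a known orthogonal matrix $U$, put
$$R(U)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\|U(\hat\theta-\theta)\|_q^q. \tag{1}$$
This is the minimax $l_q$ risk over the rotated ball $U\Theta$. It does not depend on $U$ if $p=2$ or $q=2$, so the question arises only when both ball and loss are non-Euclidean. We answer it for bases in general position. Thus $U$ is Haar distributed, both $\hat\theta$ and the worst $\theta$ may depend on $U$, and limits hold in probability as $n\to\infty$.

Throughout, the normalized radius $\eta=n^{-1/p}r/\sigma$ tends to zero. Set
$$\lambda_s^2=2\log\eta^{-s},\qquad \lambda=\lambda_2,\qquad k_s=n(\eta/\lambda)^s .$$
Theorem 5 of Donoho and Johnstone states that, provided $k_p\to\infty$ when $p<q$,
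$$R(I)\sim n\sigma^q\rho_{p,q},\qquad \rho_{p,q}=\begin{cases}\eta^q& p\ge q\\ \eta^p\lambda_p^{\,q-p}& p<q.\end{cases} \tag{2}$$

### *Some results for $l_4$ error*

**Theorem 1** *Let $q=4$, $1<p\le\infty$ and $k_2\to\infty$. There are constants $\kappa_{p,4}\in(0,\infty)$ such that*
$$R(U)\sim\kappa_{p,4}\,n\sigma^4\eta^2\lambda^2 .$$
*For the cube, $1/2\le\kappa_{\infty,4}<2/\pi$, while no rule that thresholds the co-ordinates of $Uy$ achieves a constant below $2/\pi$.*

The order of the risk no longer depends on $p$. Rotation makes the cube much harder, since its aligned risk is $n\sigma^4\eta^4$. It makes the balls with $p<2$ much easier. Theorem 1 is a special case of Theorems 3 and 4 and Sect. 8.1.

### *General conclusions for $l_q$ error*

Let $g_1,g_2,\dots$ be independent $N(0,1)$ variables and $c_q=E|g_1|^q$. Primes on exponents denote conjugates.

**Theorem 2** *If $(p\vee1)(q\vee2)<4$ and $k_p\to\infty$, then*
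$$R(U)\sim n\sigma^q\,c_q\,\rho_{p,2}^{\,q/2}.$$

This is the risk one would get if the minimax *squared* error were spread over the new co-ordinates like Gaussian noise. For larger $q$ a second mechanism competes with it. Given a square integrable $f=f(g_1,\dots,g_L)$, let
$$\Delta_lf=E(f|g_1,\dots,g_l)-E(f|g_1,\dots,g_{l-1}),\qquad a_l=Efg_l,\qquad b_l=E(\Delta_lf)^2 .$$
Note that $a_l^2\le b_l$. For $p>1$ and $q>2$, omitting terms with $b_l=0$, define
$$J(f)=\sum_{l=1}^L|a_l|^q\,b_l^{\,1-q/2},\qquad \kappa_{p,q}=\sup\{J(f):L\ge1,\ \|f\|_p\le1\}. \tag{3}$$
With $\Gamma_p=\|g_1\|_{p'}$ we have $0<\kappa_{p,q}\le\Gamma_p^2$ and $\kappa_{2,q}=1$ (Sect. 8.1). Our main result is

**Theorem 3** *If $1<p\le\infty$, $q>2$ and $k_2\to\infty$, then*
$$R(U)\sim n\sigma^q\max\{c_q\,\rho_{p,2}^{\,q/2},\ \kappa_{p,q}\,\rho_{2,q}\}.$$
*The first term dominates if $pq<4$ and the second if $pq>4$. They have the same order if $pq=4$.*

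Formula (3) may be read as follows, with $\sigma=1$. A point of $\Theta$ can be chosen so that $U\theta$ has $L$ groups of spikes, the $l$th with energy $a_l^2n\eta^2$. To exploit the shape of the ball, $\theta$ is made to depend non-linearly on the spikes. The $l$th group then leaves in the data a trace of larger energy $b_ln\eta^2$. It stays hidden if it is spread over $b_lk_2$ positions, which gives spikes of height $\lambda|a_l|/\sqrt{b_l}$. Missing all of them costs $J(f)k_2\lambda^q$.

An efficient estimator has to use these non-linear traces.

**Theorem 4** *In the setting of Theorem 3, let $pq>4$.*

(a) *Every estimator of the form $(U\hat\theta)_j=\delta_j((Uy)_j)$ has maximum risk at least $(\Gamma_p^2-o(1))\,n\sigma^q\rho_{2,q}$. Moreover $\kappa_{p,q}<\Gamma_p^2$ unless $p=2$.*

(b) *For estimators of the form $\hat\theta_i=\delta_i(y_i)$, the ratio of maximum risk to $R(U)$ tends to infinity.*

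In (2) the exponent of $\eta$ is $p\wedge q$. Its replacement can be given for all shapes.

**Theorem 5** *If $(p,q)\in(0,\infty]\times[1,\infty)$ and $k_2\to\infty$, then*
$$R(U)=n\sigma^q\eta^{\alpha+o(1)},\qquad \alpha=\min\{(p\wedge2)q/2,\ 2(p\wedge1)\}.$$
*If $q\le2\le p$, then $R(V)\asymp n\sigma^q\eta^q$ uniformly over orthogonal $V$.*

**Corollary 6** *Let $k_2\to\infty$. If $p\ge2$ or $q\le2$, then $R(U)\asymp\sup_VR(V)$. If $1<p\le2\le q$, then $R(U)\asymp\inf_VR(V)$.*

So for $p>1$ a random position of the ball is, up to a constant factor, either the hardest or the easiest of all.

### *Discussion and remarks*

1. The aligned theory has been extended to very small radii by Zhang (2012), to adaptive estimation by Abramovich et al. (2006), and to the behavior of maximum likelihood by Aolaritei et al. (2025). Random matrices appear as *designs* in Raskutti et al. (2011) and Donoho et al. (2011). Neykov (2022) gives minimax rates for general bounded convex sets under Euclidean loss, where position plays no part. We know of no earlier evaluation of (1) for random $U$.

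2. For $f=\int u_t\,dB_t$ the continuous analogue of $J$ is $\int|Eu_t|^q(Eu_t^2)^{1-q/2}dt$. Formally setting $q=1$, $p=\infty$ and $Eu_t^2=1$ gives, up to normalization, the control problem of El Alaoui et al. (2021) for the Sherrington–Kirkpatrick model. We make no use of this resemblance.

3. Several tools are borrowed. Lemma 7 is a uniform version of the theorem of Diaconis and Freedman (1984); for Gaussian matrices see Bickel et al. (2018) and Bartl and Mendelson (2023). Lemma 8 adapts an argument of Schechtman (2006). Lemma 9 combines the independent blocks prior (Johnstone 2019) with conditioning of the kind used by Banks et al. (2018) and Niles-Weed and Zadik (2020). The splitting of $y$ in Sect. 4 is as in Nemirovski (2000).

4. We do not determine the constant when $q<2<p$, and when $p\le1$, $q\ge4$ we obtain only the exponent. The estimator behind Theorem 3 uses an exhaustive search. We do not know whether $\kappa_{p,q}$ can be attained in polynomial time.

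### *Outline of the paper*

Section 2 isolates two properties of $U$, and Sect. 3 gives the lower bounds. Section 4 constructs the estimator and proves Theorem 2. Section 5 supplies the search for spikes and completes Theorem 3. Sections 6 and 7 prove the remaining statements, and the Appendix treats $\kappa_{p,q}$.

## 2 Two properties of a random rotation

By scaling we take $\sigma=1$. For $v\in\mathbb R^n$ write $|v|_s=n^{-1/s}\|v\|_s$, so that $\Theta=\{|\theta|_p\le\eta\}$. Put $k=k_2$. Then
$$n\eta^2=k\lambda^2,\qquad \log(n/k)\sim\lambda^2/2,\qquad n\rho_{2,q}=k\lambda^q\quad(q>2).$$
For a matrix $V=(v_1,\dots,v_L)$ with orthonormal columns, let $G_i=G_i(V)\in\mathbb R^L$ be the $i$th row of $\sqrt n\,U^TV$. Write $g=(g_1,\dots,g_L)$.

**Lemma 7** *Fix $L$ and let $m_n=o(n)$. There are $\epsilon_n\to0$ such that, with probability tending to one, the following holds for every $V$ whose columns have at most $m_n$ non-zero entries. A uniform index $I\in\{1,\dots,n\}$ can be coupled with $g$ so that $E\|G_I-g\|_2^2\le\epsilon_n^2$. The same is true with $U$ in place of $U^T$.*

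*Proof.* Let $W(V)$ be the quadratic Wasserstein distance between the laws of $G_I$ and $g$. It is bounded, and it is a 1-Lipschitz function of $U^TV$ in the Frobenius norm.

For fixed $V$, the matrix $U^TV$ is distributed as $X(X^TX)^{-1/2}$, with $X$ an $n\times L$ standard Gaussian matrix. Hence $EW(V)\to0$ by the law of large numbers. Concentration on the rotation group (Vershynin 2018, Sect. 5.2) gives $P\{W(V)>EW(V)+t\}\le2e^{-cnt^2}$.

The admissible $V$ have a $t$-net of size at most $\binom n{Lm_n}(1+2\sqrt L/t)^{L^2m_n}=e^{o(n)}$. A union bound shows that $\sup_VW(V)\to0$ in probability. ∎

Under this coupling, $n^{-1}\sum h(G_i)=Eh(g)+o(1)$ whenever $h$ is a product of two Lipschitz functions. Further, given $w\in\mathbb R^n$ and $p\ge1$, the function $f(g)=E(w_I|g)$ satisfies
$$\|f\|_p\le|w|_p,\qquad \Big|n^{-1}\sum_iw_ih(G_i)-Efh\Big|\le\epsilon_n\operatorname{Lip}(h)\,|w|_2 . \tag{4}$$

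The second lemma splits $Ue$ into a part that resembles Gaussian noise and a part controlled by a weaker norm of $e$.

**Lemma 8** *Fix $s\in(1,2)$ and $\tau>1$. Let $\varrho=\varrho_n$ and $a=a_n$ be positive with $\varrho=o(a\sqrt n)$, and put $\chi(e)=\max(|e|_2/\varrho,\ |e|_s/a)$. With probability tending to one, every $e\in\mathbb R^n$ admits a decomposition $Ue=\gamma+\zeta$ with*
$$|\gamma|_j\le\tau c_j^{1/j}\varrho\,\chi(e)\quad(j=q,2q),\qquad |\zeta|_2\le C_s\,a\,\chi(e).$$

*Proof.* By homogeneity, assume $\chi(e)=1$. Let $X_e$ be the Euclidean distance from $Ue$ to the convex set $\{\gamma:|\gamma|_j\le\tau c_j^{1/j}\varrho,\ j=q,2q\}$. With $e_1$ the first basis vector, let
$$T=\{e+be_1:\chi(e)\le1,\ b\in\mathbb R,\ |e+be_1|_2=\varrho\}.$$
The convex hull of $T$ contains $\{\chi\le1\}$ and $X_e$ is convex in $e$, so it suffices to bound $\sup_TX_e$. The set $T$ has diameter at most $2\varrho\sqrt n$. By Hölder's inequality its Gaussian width is $w(T)\le na\|g_1\|_{s'}+2\varrho\sqrt n$.

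For $e,e'\in T$, the vectors $u=(e+e')/2$ and $d=(e-e')/2$ are orthogonal. Given $Uu$, the vector $Ud$ is uniform on a sphere in $(Uu)^\perp$, and $X_e-X_{e'}$ is an odd 2-Lipschitz function of it. By Lévy's inequality, $X_e-X_{e'}$ is sub-Gaussian with constant $Cn^{-1/2}\|e-e'\|_2$. Generic chaining and the majorizing measure theorem (Vershynin 2018, Sects. 8.5–8.6) therefore give, for fixed $e_0\in T$ and with probability at least $1-2e^{-t^2}$,
$$\sup_TX_e\le X_{e_0}+C'n^{-1/2}\{w(T)+t\operatorname{diam}T\}.$$
By the law of large numbers $P(X_{e_0}=0)\to1$. Taking $t=a\sqrt n/\varrho\to\infty$ gives $\sup_TX_e\le C_sa\sqrt n$. ∎

Once its auxiliary constants are fixed, each proof below invokes these lemmas finitely often. We therefore regard $U$ as a fixed matrix satisfying their conclusions. From now on $P$ and $E$ refer to the prior and the noise.

## 3 Lower bounds

Take $K$ disjoint bins in $\{1,\dots,n\}$, each of size $B=\lfloor n/K\rfloor\to\infty$. Choose a point $\omega_j$ uniformly and independently from each, and let $y=\theta(\omega)+z$ with $z\sim N_n(0,I)$. Write $A(\omega,\omega')=\{j:\omega_j=\omega_j'\}$. Let $\omega^*$ be a fresh draw from the posterior given $y$.

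**Lemma 9** *Suppose there are $\varepsilon>0$ and vectors $m_A=m_A(\omega)$ such that, uniformly in $\omega,\omega'$ and with $A=A(\omega,\omega')$,*
$$\langle\theta(\omega)-m_A,\theta(\omega')\rangle=o(K\log B),\qquad \tfrac12\|m_A\|_2^2\le(1-\varepsilon)|A|\log B+o(K\log B).$$
*Then $E|A(\omega,\omega^*)|=o(K)$.*

*Proof.* Let $Z$ be the average over $\omega'$ of $\exp\{\langle y,\theta(\omega')\rangle-\|\theta(\omega')\|_2^2/2\}$. Let $Z_A$ be the contribution of those $\omega'$ with $A(\omega,\omega')=A$. They have posterior probability $Z_A/Z$ and prior probability at most $B^{-|A|}$. Integration over $z$ gives
$$E\big[Z_Ae^{-\langle z,m_A\rangle}\,\big|\,\omega\big]\le B^{-|A|}\max_{\omega':A(\omega,\omega')=A}e^{\langle\theta(\omega)-m_A,\theta(\omega')\rangle+\|m_A\|_2^2/2}\le B^{-\varepsilon|A|+o(K)}.$$
There are $2^K$ sets $A$, so $\max_A|\langle z,m_A\rangle|=O_P(K\sqrt{\log B})$. Also $EZ^{-1}=1$, since $Z$ is the density of $y$ relative to $N_n(0,I)$. For fixed $\beta>0$, Markov's inequality now shows that
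$$\sum_{|A|\ge\beta K}Z_A/Z\le2^KB^{-\varepsilon\beta K+o_P(K)}\to0 .$$
Bounded convergence completes the proof. ∎

For a random vector $X$ write $[\![X]\!]_s=(E\|X\|_s^s)^{1/s}$, with the essential supremum when $s=\infty$.

**Lemma 10** *Let $X(\omega)$ and $\psi(\omega)$ be vectors with entries bounded by a constant. Suppose that for some $N=N_n$,*
$$[\![X]\!]_q^q+[\![\psi]\!]_1=O(N),\qquad E\langle\psi(\omega),\psi(\omega^*)\rangle=o(N).$$
*Then, uniformly over estimators $\hat X(y)$,*
$$[\![\hat X-X]\!]_q\,[\![\psi]\!]_{q'}\ge E\langle X,\psi\rangle-o(N).$$

*Proof.* We may truncate $\hat X$ so that its entries are bounded. We may also assume $[\![\hat X]\!]_q\le2[\![X]\!]_q$, since otherwise the zero estimator does better. With $Q=q\vee2$ it follows that $[\![\hat X]\!]_Q^Q=O(N)$.

The vector $\bar\psi=E(\psi|y)$ has $[\![\bar\psi]\!]_1=O(N)$ and $[\![\bar\psi]\!]_2^2=o(N)$. As $1<Q'\le2$, interpolation gives $[\![\bar\psi]\!]_{Q'}^{Q'}=o(N)$. Hence $E\langle\hat X,\psi\rangle=E\langle\hat X,\bar\psi\rangle=o(N)$. Now apply Hölder's inequality to $E\langle X-\hat X,\psi\rangle$. ∎

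In both applications $X$ is a rescaled and truncated copy of $U\theta$. Treating $U\hat\theta$ in the same way can only decrease the rescaled loss.

### *Diffuse errors*

**Proposition 11** *If $p<2$ and $k_p\to\infty$, then $R(U)\ge(1-o(1))\,nc_q\rho_{p,2}^{q/2}$.*

*Proof.* Let $\mu^2=(1-\varepsilon)\lambda_p^2$, $K=\lfloor n(\eta/\mu)^p\rfloor$ and $\theta=\mu\sum_je_{\omega_j}\in\Theta$. Since $2\log B\sim\lambda_p^2$, Lemma 9 applies with $m_A=\mu\sum_{j\in A}e_{\omega_j}$.

Put $\xi=U\theta/|\theta|_2$. Let $X_j$ be $\xi_j$ truncated at $\pm b$, and let $\psi_j=h(\xi_j)$ with $h$ bounded, odd and Lipschitz. Apply Lemma 7 to an orthonormal basis of the span of $\theta(\omega)$ and $\theta(\omega')$. With $t=|A(\omega,\omega')|/K$, it gives
$$n^{-1}\langle\psi(\omega),\psi(\omega')\rangle=Eh(g_1)h(tg_1+\sqrt{1-t^2}\,g_2)+o(1)=O(t)+o(1).$$
Thus Lemma 10 applies with $N=n$. Writing $g^{(b)}$ for $g_1$ truncated at $\pm b$, we obtain
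$$(R(U)/n)^{1/q}\ge|\theta|_2\,\{Eg^{(b)}h(g_1)/\|h(g_1)\|_{q'}-o(1)\}.$$
The supremum of the ratio over $b$ and $h$ is $c_q^{1/q}$, and $|\theta|_2^2\sim\eta^p\mu^{2-p}$. Let $\varepsilon\to0$. ∎

### *Hidden spikes*

**Proposition 12** *If $p>1$, $q>2$ and $k\to\infty$, then $R(U)\ge(\kappa_{p,q}-o(1))\,k\lambda^q$.*

*Proof.* The functional $J$ is continuous on $L_2$. By truncation, Ornstein–Uhlenbeck smoothing and scaling, it suffices to consider bounded Lipschitz $f$ with $\|f\|_p<1$.

Given $\beta_l>0$ and disjoint sets $S_l$ of sizes $K_l=\lceil\beta_lk\rceil$, put
$$v_l=K_l^{-1/2}1_{S_l},\qquad \theta_i=\eta f(G_i(V)).$$
By Lemma 7, for large $n$ all such $\theta$ lie in $\Theta$, and $\langle U\theta,v_l\rangle=\lambda\sqrt k\,(a_l+o(1))$. If $v$ is a unit vector supported on $S=\bigcup S_l$ and orthogonal to the $v_l$, the lemma applied to $(V,v)$ gives $\langle U\theta,v\rangle=o(\lambda\sqrt k)$. Hence, uniformly in the sets $S_l$,
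$$\Big\|(U\theta)1_S-\lambda\sum_lh_l1_{S_l}\Big\|_2=o(\lambda\sqrt k),\qquad h_l=a_l/\sqrt{\beta_l}. \tag{5}$$

Now choose $\beta_l>b_l$, so that $|h_l|<1$. Divide $K=\sum K_l$ bins into groups of sizes $K_l$, and let $S_l$ consist of the points $\omega_j$ from group $l$. In checking the hypotheses of Lemma 9 we may replace $f$ by $f_0=f-Ef$, as this shifts $y$ by a known vector.

Let $t_l$ be the fraction of the bins of group $l$ that belong to $A=A(\omega,\omega')$. Then
$$v_l(\omega)=\sqrt{t_l}\,u_l+\sqrt{1-t_l}\,w_l,\qquad v_l(\omega')=\sqrt{t_l}\,u_l+\sqrt{1-t_l}\,w_l',$$
where the $u_l,w_l,w_l'$ are normalized indicators of disjoint sets, and vectors with zero coefficient are omitted. The $u_l$ depend only on $\omega$ and $A$. Define
$$F(x)=Ef_0\big((\sqrt{t_l}\,x_l+\sqrt{1-t_l}\,g_l)_{l\le L}\big),\qquad m_{A,i}=\eta F(G_i(u_1,\dots,u_L)).$$
Apply Lemma 7 to the $u_l,w_l,w_l'$ together. Given the Gaussian variables attached to the $u_l$, the two copies of $f_0$ are independent with mean $F$. All Lipschitz constants are uniform in $(t_l)$, and so
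$$\langle\theta(\omega)-m_A,\theta(\omega')\rangle=o(k\lambda^2),\qquad \|m_A\|_2^2=k\lambda^2(EF^2+o(1)).$$

Expand $f_0$ in orthonormal Hermite polynomials, with coefficients $\hat f_\alpha$. Then $EF^2=\sum_{\alpha\ne0}\hat f_\alpha^2\prod_lt_l^{\alpha_l}$. On the other hand, $b_l$ is the sum of $\hat f_\alpha^2$ over those $\alpha$ whose last non-zero entry is the $l$th. Therefore $EF^2\le\sum t_lb_l$. Since $|A|=\sum t_lK_l$ and $\log B\sim\lambda^2/2$, Lemma 9 applies with $1-\varepsilon=\max b_l/\beta_l$.

Finally use Lemma 10 with $N=k$, with $X$ equal to $U\theta/\lambda$ truncated at $\pm1$, and with $\psi=\sum\operatorname{sgn}(h_l)|h_l|^{q-1}1_{S_l}$. We have $\|X\|_q^q\le\|\theta\|_2^2/\lambda^2=O(k)$ and $|\langle\psi(\omega),\psi(\omega')\rangle|\le|A|$. By (5), both $\langle X,\psi\rangle$ and $\|\psi\|_{q'}^{q'}$ equal $k\sum\beta_l|h_l|^q+o(k)$. Hence
$$R(U)\ge k\lambda^q\Big(\sum_l|a_l|^q\beta_l^{1-q/2}-o(1)\Big).$$
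Let $\beta_l\downarrow b_l$ and take the supremum over $f$. ∎

## 4 Thresholding in both bases

Fix $\varepsilon\in(0,1)$, put $\tau=1+\varepsilon$, and define $\tau_*$ by $\tau^{-2}+\tau_*^{-2}=1$. By adding to and subtracting from $y$ suitable multiples of an auxiliary Gaussian vector, we obtain independent observations
$$y'\sim N_n(\theta,\tau^2I),\qquad y''\sim N_n(\theta,\tau_*^2I).$$
As the loss is convex, the randomization can afterwards be removed by averaging.

Let $\delta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$. If $|z|\le t$, then $\delta_t(w+z)$ lies between $0$ and $w$, and within $2t$ of $w$. Since $\delta_t$ is 1-Lipschitz,
$$|\delta_t(w+z)-w|\le\min(|w|,2t)+(|z|-t)_+ . \tag{6}$$

The estimator is built in three steps.

1. If $p<2$, put $\tilde\theta_i=\delta_{t_1}(y_i')$ with $t_1=\tau\lambda_p+1$. If $p\ge2$, put $\tilde\theta=0$.
2. Select from $y'$ a list $\hat S$ of $O(k)$ co-ordinates, to be specified.
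3. Let $\xi=U(y''-\tilde\theta)$. Define $(U\hat\theta-U\tilde\theta)_j$ to be $\xi_j$ for $j\in\hat S$, and $\delta_{\tau_*\lambda}(\xi_j)$ otherwise.

Put $D=2\tau_*$ and $v^\flat_j=\min(|v_j|,D\lambda)$. Given $y'$, the vector $\xi$ is $N_n(w,\tau_*^2I)$ with $w=U(\theta-\tilde\theta)$. Since $E(|g_1|-\lambda)_+^q=O(\eta^2)$ and $k\le n\eta^2$, inequality (6) yields
$$[\![U(\hat\theta-\theta)]\!]_q\le[\![w^\flat1_{\hat S^c}]\!]_q+O\big((n\eta^2)^{1/q}\big). \tag{7}$$

### *The error of the first step*

Fix $M\ge0$. If $p<2$, let $\theta^{\rm lo}$ retain the co-ordinates with $|\theta_i|\le M\eta$. If $p\ge2$, let $\theta^{\rm lo}=\theta$. Put
$$\theta^{\rm hi}=\theta-\theta^{\rm lo},\qquad \nu=|\theta^{\rm lo}|_p/\eta,\qquad x=U\theta^{\rm lo},\qquad e=\theta^{\rm hi}-\tilde\theta .$$
Then $w=x+Ue$, and $e=0$ when $p\ge2$.

Let $p<2$ and $z'=y'-\theta$, and take $n$ so large that $M\eta\le1$. Considering separately the cases $|\theta_i|\le M\eta$, $M\eta<|\theta_i|\le t_1$ and $|\theta_i|>t_1$, we find
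$$|e_i|\le\min(|\theta_i^{\rm hi}|,t_1)+Y_i,\qquad Y_i=|z_i'|1\{|\theta_i|>t_1\}+(|z_i'|-\tau\lambda_p)_+ . \tag{8}$$
The $Y_i$ are independent, and $\sum_iEY_i^j=O(n\eta^p)$ for each $j\ge1$. As $n\eta^p\to\infty$, Rosenthal's inequality (or Jensen's, if $q\le s$) gives
$$(E|Y|_s^q)^{1/q}=O(\eta^{p/s}),\qquad s\ge1. \tag{9}$$
Write $o_q(1)$ for random variables whose $q$th moments tend to zero uniformly over $\Theta$. With $\varrho^2=\rho_{p,2}$, (8) and (9) imply
$$|e|_2/\varrho\le\tau(1-\nu^p)^{1/2}+o_q(1). \tag{10}$$

### *Proof of Theorem 2*

Let $p<2$, $M=0$ and $\hat S=\emptyset$. Use Lemma 8 with $s\in(p\vee1,2)$ and $a=\lambda\eta^{p/s}$. This is permitted because $a\sqrt n/\varrho\ge(n\eta^p)^{1/2}\to\infty$.

By (8) and (9), $|e|_s\le\eta^{p/s}t_1^{1-p/s}+|Y|_s=a\,o_q(1)$. Hence $\chi(e)\le\tau+o_q(1)$. Now $w^\flat\le|\gamma|+\zeta^\flat$ co-ordinatewise. For $q\le2$ we have $|\zeta^\flat|_q\le|\zeta|_2$, while for $q>2$
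$$|\zeta^\flat|_q^q\le(D\lambda)^{q-2}|\zeta|_2^2 . \tag{11}$$
So for every $q\ge1$, (7) gives
$$(R(U)/n)^{1/q}\le(\tau^2+o(1))\,c_q^{1/q}\varrho+O\big(\lambda\,\eta^{2p/(s(q\vee2))}\big). \tag{12}$$
Under the hypothesis of Theorem 2 we can choose $s$ with $s(q\vee2)<4$. The last term is then $o(\varrho)$. Let $\varepsilon\to0$ and combine with Proposition 11. ∎

## 5 Listing the visible spikes

Assume now that $p>1$, $q>2$ and $k\to\infty$, and write $\kappa=\kappa_{p,q}$. We first show that any collection of spikes costing more than $\kappa$ is exposed by one of finitely many tests.

**Lemma 13** *Fix $\delta>0$ and $L$. There exist $\varepsilon_1>0$ and, for $l\le L$, finite sets $\mathcal H_l$ of bounded Lipschitz functions of $(g_1,\dots,g_l)$, of mean zero and variance one, with the following property. Suppose that $\|f\|_p\le\nu\le1$, that $h_1\ge\dots\ge h_L\ge0$, and that*
$$|Efg_l-\sqrt\delta\,h_l|\le\varepsilon_1,\qquad EfH\le\tau^2\sqrt{l\delta}+\varepsilon_1\qquad(l\le L,\ H\in\mathcal H_l).$$
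*Then $\delta\sum h_l^q\le\tau^{2q}\kappa\nu^2+\varepsilon$.*

*Proof.* For each $l$, take a sequence of such functions that is dense among the elements of $L_{p'\vee2}$ with mean zero and variance one. Suppose that for every $N$ the assertion fails with $\varepsilon_1=1/N$ and the first $N$ terms of each sequence.

Pass to a subsequence of counterexamples along which $f$ converges weakly in $L_p$ (weak-$*$ if $p=\infty$), and $\nu$ and the bounded numbers $h_l$ converge. In the limit,
$$\|f\|_p\le\nu,\qquad a_l=\sqrt\delta\,h_l,\qquad W:=\delta\sum h_l^q\ge\tau^{2q}\kappa\nu^2+\varepsilon .$$
By density, $E(f-Ef)H\le\tau^2\sqrt{l\delta}\,\|H\|_2$ for every bounded $H(g_1,\dots,g_l)$. Hence $f\in L_2$ and
$$b_1+\dots+b_l\le\tau^4l\delta\qquad(l\le L).$$
Since the $h_l$ decrease, summation by parts gives $\sum b_lh_l^q\le\tau^4W$. By Hölder's inequality,
$$W=\sum a_l^2h_l^{q-2}\le J(f)^{2/q}\Big(\sum b_lh_l^q\Big)^{1-2/q}\le J(f)^{2/q}(\tau^4W)^{1-2/q}.$$
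As $J$ is homogeneous of degree two, $W\le\tau^{2q}J(f)\le\tau^{2q}\kappa\nu^2$. This is a contradiction. ∎

Next we dispose of the small co-ordinates of $x$. Take $M\ge1$, so that $\|x\|_2^2\le M^2k\lambda^2$. Order the co-ordinates so that $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$, and let $T$ index the largest $\lceil k\lambda\rceil=o(n)$ of them.

Apply (4), with $h(g)=g_1$, to the vector $\theta^{\rm lo}/\eta$ and to unit vectors supported on $T$. For large $n$ this gives $\|x1_T\|_2\le\Gamma\lambda\sqrt k$, where $\Gamma=\Gamma_p+1$ does not depend on $M$. Hence $|x|_{(j)}^2\le\Gamma^2k\lambda^2/j$ for $j\le|T|$, and
$$\|x1_{T^c}\|_q^q=o(k\lambda^q),\qquad \sum_{i>j}|x|_{(i)}^q\le\{\Gamma^q(k/j)^{q/2-1}+o(1)\}\,k\lambda^q . \tag{13}$$

**Proposition 14** *There is a list $\hat S(y')$ of size $O(k)$ such that for every sufficiently large fixed $M$, uniformly over $\Theta$,*
$$E\|x^\flat1_{\hat S^c}\|_q^q\le(\tau^{2q}\kappa\nu^2+3\varepsilon+o(1))\,k\lambda^q .$$

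*Proof.* Let $\delta=\varepsilon D^{-q}$ and $m=\lceil\delta k\rceil$. Choose $L$ with $\Gamma^q(L\delta)^{1-q/2}\le\varepsilon$. Take $\varepsilon_1$ and $\mathcal H_l$ from Lemma 13, and let $C_1$ bound all the functions in these sets.

A *block* is a unit vector with exactly $m$ non-zero entries, each equal to $\pm m^{-1/2}$. A *pattern* of length $l\le L$ is a sequence $V$ of $l$ blocks with disjoint supports, together with some $H\in\mathcal H_l$. Call it *significant* if
$$n^{-1/2}\sum_iy_i'H(G_i(V))\ge\tau^2\lambda\sqrt{lm}. \tag{14}$$
Select significant patterns with disjoint supports one after another. Stop when none is left, or when $N$ have been selected, where $N$ is a constant fixed below. Let $\hat S$ be the union of their supports.

(a) *With probability tending to one, fewer than $N$ patterns are selected.* Suppose that $N$ disjoint patterns, with lengths $l_t$ and functions $H_t$, are significant. Put $\Lambda=\sum l_t\ge N$ and $\bar H=\sum_t(l_t/\Lambda)^{1/2}H_t$, where each $H_t$ acts on its own variables. Summing (14) gives
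$$n^{-1/2}\sum_iy_i'\bar H(G_i)\ge\tau^2\lambda\sqrt{\Lambda m}.$$
Under the Gaussian law the $H_t$ are independent. So $E\bar H^2=1$, and Hoeffding's inequality gives $\|\bar H\|_{p'}\le C_0$, with $C_0$ depending only on $p$ and $C_1$.

By Lemma 7 and Hölder's inequality, $\theta$ contributes at most $(C_0+o(1))\lambda\sqrt k$ to the left side. The noise contributes a centered Gaussian variable of variance $\tau^2+o(1)$. For given $\Lambda\le NL$, the number of possible collections of patterns is at most
$$O(1)\,(2en/m)^{\Lambda m}=\exp\{(1+o(1))\Lambda m\lambda^2/2\}.$$
With probability tending to one, all their noise terms are therefore below $(\tau+o(1))\lambda\sqrt{\Lambda m}$. On that event $(\tau^2-\tau)\sqrt{N\delta}\le C_0+o(1)$. We fix $N$ so large that this is false.

(b) *The noise is negligible on the true spikes.* Only $e^{O(k)}$ patterns are supported on the $(N+1)Lm$ largest co-ordinates of $x$, and this set of co-ordinates is not random. The largest absolute noise term in (14) among these patterns is thus $O_P(\sqrt k)$. With probability tending to one it is at most $\sqrt{k\lambda}=o(\lambda\sqrt k)$.

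(c) *The unlisted spikes.* Work on the events of (a) and (b). Go through the co-ordinates outside $\hat S$ in decreasing order of $|x_j|$, and form $L$ consecutive groups of $m$. Let $v_l$ be the block on the $l$th group with the signs of $x$, and let $\lambda h_l$ be the mean of $|x_j|$ over that group.

Let $f$ be given by (4) for $V=(v_1,\dots,v_L)$ and the vector $\theta^{\rm lo}/\eta$. Then $\|f\|_p\le\nu$. Since $\langle x,v_l\rangle=\lambda\sqrt m\,h_l$, we also have $Efg_l=\sqrt\delta\,h_l+o(1)$.

By (a), no pattern $(v_1,\dots,v_l;H)$ is significant. Divide the reverse of (14) by $\lambda\sqrt k=\eta\sqrt n$, and use (b), (4) and $|\theta^{\rm hi}|_1\le\eta M^{1-p}$. This gives
$$EfH\le\tau^2\sqrt{l\delta}+C_1M^{1-p}+o(1),$$
where the middle term is absent if $p\ge2$. Once that term is below $\varepsilon_1$, Lemma 13 applies.

The first group contributes at most $m(D\lambda)^q\sim\varepsilon k\lambda^q$ to $\|x^\flat1_{\hat S^c}\|_q^q$. In group $l+1$ we have $|x_j|\le\lambda h_l$, so the other groups contribute at most
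$$m\lambda^q\sum h_l^q\le(\tau^{2q}\kappa\nu^2+\varepsilon+o(1))\,k\lambda^q .$$
The remaining co-ordinates contribute at most $(\varepsilon+o(1))k\lambda^q$, by (13) with $j=Lm$. Off the events of (a) and (b), use $\|x^\flat\|_q^q\le D^{q-2}M^2k\lambda^q$. ∎

### *Proof of Theorem 3*

If $p\ge2$, then $w=x$ and $\rho_{p,2}^{q/2}=o(\rho_{2,q})$. The theorem follows from (7) and Propositions 12 and 14.

Let $1<p<2$. Propositions 11 and 12 give the lower bound. For the upper bound, use Lemma 8 with $s\in(1,p)$ and $a=\eta M^{1-p/s}/\varepsilon$, noting that $a\sqrt n\to\infty$. Since $|\theta^{\rm hi}|_s\le\varepsilon a$, relations (8)–(10) give
$$\chi(e)\le\tau(1-\nu^p)^{1/2}+\varepsilon+o_q(1).$$
By (11), we can fix $M$ so large that $E\|\zeta^\flat\|_q^q\le\varepsilon k\lambda^q$. Co-ordinatewise,
$$w^\flat1_{\hat S^c}\le\big(x^\flat1_{T\setminus\hat S}+|\gamma|1_{T^c}\big)+|x|1_{T^c}+|\gamma|1_T+\zeta^\flat .$$
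The term $x1_{T^c}$ is negligible by (13). So is $\gamma1_T$, because $\|\gamma1_T\|_q^q\le n(|T|/n)^{1/2}|\gamma|_{2q}^q$.

The two terms in parentheses have disjoint supports, so their $q$th powers add. Their expected sum is at most
$$(\tau^{2q}\kappa\nu^2+3\varepsilon+o(1))\,k\lambda^q+\tau^q\{\tau(1-\nu^p)^{1/2}+\varepsilon+o(1)\}^q\,nc_q\varrho^q .$$
Finally, $\nu^2+(1-\nu^p)^{q/2}\le1$, since $p<2<q$. Insert these bounds in (7), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## 6 Co-ordinatewise rules

We prove Theorem 4, leaving the strict inequality to Sect. 8.2. In both parts it suffices to consider a subsequence along which the maximum risk is $O(k\lambda^q)$.

(a) Fix a small $\varepsilon>0$. The risk at $\theta=0$ shows that $\sum_jP_0(|\delta_j|>\varepsilon\lambda)=O(k)=o(n\eta^2)$. So for all but $o(n)$ indices $j$, this probability is at most $\eta^2=e^{-\lambda^2/2}$. For these $j$, the Neyman–Pearson lemma gives $P_\theta(|\delta_j|>\varepsilon\lambda)\to0$, uniformly over $|(U\theta)_j|\le(1-\varepsilon)\lambda$.

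Use (5) with $L=1$, $a_1>0$ and $\beta_1=a_1^2/(1-2\varepsilon)^2$, choosing $S_1$ among these indices. All but $o(k)$ of the spikes lie between $(1-3\varepsilon)\lambda$ and $(1-\varepsilon)\lambda$. The risk is therefore at least $(1-o(1))\beta_1k(1-4\varepsilon)^q\lambda^q$. By duality, $a_1$ can be taken arbitrarily near $\Gamma_p$. Let $\varepsilon\to0$.

(b) The risk at zero is $o(n)$ and $q>2$, so $E_0|\hat\theta|_2^2\to0$. Let $\theta_i=\eta\operatorname{sgn}U_{1i}$. By the Cauchy–Schwarz inequality, $(E_\theta\delta_i-E_0\delta_i)^2\le(e^{\eta^2}-1)E_0\delta_i^2$. Hence $\|E_\theta\hat\theta-E_0\hat\theta\|_2=o(\eta\sqrt n)$.

But $(U\theta)_1\sim c_1\eta\sqrt n$ by Lemma 7. So at either $0$ or $\theta$, the bias of $(U\hat\theta)_1$ is at least a constant times $\lambda\sqrt k$. The risk there is at least a constant times $k^{q/2}\lambda^q$, which is a contradiction. ∎

## 7 Other shapes and other positions

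*Proof of Theorem 5.* Theorems 2 and 3 leave two cases.

*Case (a): $q\le2\le p$.* The zero estimator gives $R(V)\le n\eta^q$. For the converse, let the $\theta_i$ be independent and uniform on $\pm\eta$, and let $\theta^*$ be a posterior draw. The differences $\theta_i-\theta_i^*$ are independent and symmetric, and equal $\pm2\eta$ with probability tending to $1/2$. Comparison of second and fourth moments gives, for every unit vector $u$ and every estimator,
$$c\eta\le E|\langle u,\theta-\theta^*\rangle|\le2E|\langle u,\theta-\hat\theta\rangle| .$$
Apply Jensen's inequality and sum over the rows $u$ of $V$.

*Case (b): $p\le1$, $q\ge4$.* The upper bound follows from (12) on letting $s\downarrow1$.

For the lower bound let $m=\lfloor c^2n\eta^{2p}\rfloor\to\infty$, and let $\xi$ be uniform on $\{\pm1\}^m\times\{0\}^{n-m}$. Obtain $\theta$ by rounding each co-ordinate of $U^T\xi$ to an adjacent integer, independently and without bias. Then $E\|\theta\|_p^p\le E\|\theta\|_1\le\sqrt{nm}$, so $P(\theta\notin\Theta)\le c$.

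Put $d_i=\sum_{j\le m}U_{ji}^2$. Rounding a number $t$ produces variance at most $|t|$, and so
$$E\sum_{j\le m}((U\theta)_j-\xi_j)^2\le\sum_id_i^{3/2}.$$
Under Haar measure $d_i$ has a Beta$(m/2,(n-m)/2)$ law. The right side thus has mean $O(m^{3/2}n^{-1/2})$, and is $o(m)$ in probability.

The law of a rounded number plus standard Gaussian noise has Fisher information at most $2(e-1)$ in that number. It is therefore Lipschitz in Hellinger distance. Changing one sign of $\xi$ moves $U^T\xi$ by a vector of length 2, whose entries are uniformly small because $\max|U_{ij}|\to0$ in probability. The two laws of $y$ hence have Hellinger affinity bounded away from zero.

By Assouad's lemma (Tsybakov 2009, Theorem 2.12), the sign of $(U\hat\theta)_j$ differs from $\xi_j$ for at least $c_0m$ indices $j\le m$ on average, with $c_0>0$ absolute. Thus $R(U)\ge2^{-q}(c_0-c-o(1))m$. Take $c=c_0/2$. ∎

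*Proof of Corollary 6.* The ball $\{|\theta|_2\le\eta\}$ is rotation invariant. It contains $\Theta$ if $p\ge2$, and is contained in $\Theta$ if $p\le2$. By (2), $R(V)$ is bounded by $(1+o(1))n\rho_{2,q}$ from above in the first case and from below in the second.

Similarly, comparison of $|\cdot|_q$ with $|\cdot|_2$ and Jensen's inequality bound $R(V)$ by $(1+o(1))n\rho_{p,2}^{q/2}$, from above if $q\le2$ and from below if $q\ge2$. These bounds are uniform in $V$. Theorems 2, 3 and 5 show that $R(U)$ attains them up to constants. ∎

## 8 Appendix

### *1 Bounds for $\kappa_{p,q}$*

Suppose $a=(a_l)\ne0$. Put $\alpha_l=a_l/\|a\|_2$ and $Z=\sum\alpha_lg_l\sim N(0,1)$. Since $a_l^2\le b_l$,
$$J(f)\le\|a\|_2^2=(EfZ)^2\le\Gamma_p^2\|f\|_p^2 . \tag{15}$$
Together with the choice $f=g_1$, this gives $\kappa_{2,q}=1$.

For $f=\operatorname{sgn}(g_1+\dots+g_L)$ we have $a_l^2=2/(\pi L)$, and Sheppard's formula gives $b_1+\dots+b_l=(2/\pi)\arcsin(l/L)$. Letting $L\to\infty$,
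$$\kappa_{p,q}\ge\kappa_{\infty,q}\ge\frac2\pi\int_0^1(1-t^2)^{(q-2)/4}\,dt .$$
For $q=4$ the right side is $1/2$. Also $\Gamma_\infty^2=2/\pi$.

### *2 Strict inequality when $p\ne2$*

Suppose that $J(f)\to\Gamma_p^2$ along a sequence with $\|f\|_p\le1$. By (15), $EfZ\to\Gamma_p$ and
$$\sum_la_l^2\{1-(a_l^2/b_l)^{q/2-1}\}\to0 .$$
Let $\mathcal G=\{l:b_l\le(1+\epsilon)a_l^2\}$, with $\epsilon\to0$ sufficiently slowly. Then $\sum_{l\in\mathcal G}(b_l-a_l^2)\to0$ and $\sum_{l\notin\mathcal G}\alpha_l^2\to0$.

Put $H=Z^3-3Z$ and $t_l=\alpha_1^2+\dots+\alpha_l^2$. Each $\Delta_lH$ is a combination of Hermite polynomials of degree three, and so is orthogonal to $g_l$. Moreover $E(\Delta_lH)^2=6(t_l^3-t_{l-1}^3)\le18\alpha_l^2$. Hence
$$\Big|\sum_{l\in\mathcal G}Ef\Delta_lH\Big|=\Big|\sum_{l\in\mathcal G}E(\Delta_lf-a_lg_l)\Delta_lH\Big|\le\Big(6\sum_{l\in\mathcal G}(b_l-a_l^2)\Big)^{1/2}\to0 .$$
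The cubic polynomial $\sum_{l\notin\mathcal G}\Delta_lH$ tends to zero in $L_2$, and therefore in $L_{p'}$ by Gaussian hypercontractivity. Thus $EfH\to0$, and for every real $t$,
$$\Gamma_p=\lim Ef(Z+tH)\le\|g_1+t(g_1^3-3g_1)\|_{p'} .$$
Equality holds at $t=0$. But the $p'$th power of the right side has derivative $p'(c_{p'+2}-3c_{p'})=p'(p'-2)c_{p'}$ at that point. This must vanish, which forces $p=2$. ∎
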